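\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}
\begin{frontmatter}
\title{The Depth--Horizon Trade-off for Reduced Basis Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how depth and time horizon trade against each other when a parametric map is approximated by a residual network (ResNet) between reduced bases of rank $r$. O'Leary-Roseberry et al.\ showed that twice the truncation error $\zeta_r$ is attained on a compact set $K$ at depth $O(Te^T|K|/\zeta_r)$, where $T$ is the unknown horizon of a control flow. For Gaussian inputs we remove $K$, bound $T$, and prove matching lower bounds. Mean-square bounds on the derivatives along the basis directions, of any orders, define an explicit entropy $S$. Up to factors polynomial in $r$ and the inverse accuracy, the least depth of a ReLU ResNet with horizon $T$ is $e^S/\min\{T,e^{S/2}\}$, for every $T$ above a polynomial threshold. The result is non-asymptotic, and the degrees of the polynomials are absolute constants. The optimal networks have layer rank one, use no extra latent coordinates, and are exact flow maps. For active subspace eigenvalues $i^{-2}$, the least worst-case depth that attains twice the active subspace truncation bound is $e^{\pi\sqrt{r/3}}$, up to powers of $r$.
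\end{abstract}
\end{frontmatter}

\section{Introduction}

We study how deep a reduced basis ResNet must be, and how long its control flow must run, in order to approximate a parametric map $m\mapsto q(m)$. Here $m\in\R^{d_M}$ has law $\nu$ and $q(m)\in\R^{d_Q}$. Surrogates for such maps replace expensive simulations in inference and design. O'Leary-Roseberry, Du, Chaudhuri, Martins, Willcox and Ghattas \cite{source} proposed surrogates $\Phi_r\circ f\circ V_r^T$, where $V_r,\Phi_r$ are reduced bases and $f$ is a ResNet on $\R^r$ with low-rank layers.

Their Theorem~1 assumes that $\nu$ has a bounded density and that restriction to the bases causes an error of at most $\zeta_r$. For each compact $K$ it gives a ResNet with
\begin{equation}\label{old}
\|q-\Phi_r\circ f\circ V_r^T\|_{L^2(K,\nu)}\le 2\zeta_r,
\qquad \text{depth}=O\big(Te^T|K|/\zeta_r\big).
\end{equation}
The horizon $T$ comes from the existence theorem for control flows in \cite{LLS} and is not estimated. The authors point out two remaining problems: to pass from $K$ to the whole space, and to bound $T$ in high dimension through the regularity of the map.

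We solve both for Gaussian $\nu$, the setting of their PDE examples, and we replace \eqref{old} by a bound that is optimal up to polynomial factors. Since $r$ must grow for $\zeta_r$ to decrease, none of our constants depends on $r$.

\subsection{Relevant work}

ResNets with one neuron per layer are universal \cite{LJ}. Zhou, Zhou and Yang \cite{ZZY} showed that latent dimension $r$ is necessary and sufficient for $L^p$ approximation of maps $\R^r\to\R^r$ on compact sets. The closest quantitative result is that of Liu, Liang and Chen \cite{LLC}. They approximate Lipschitz functions on a cube by ResNets with $c(r)\epsilon^{-r/2}$ weights, which is the order found by Yarotsky \cite{Yar} for feedforward networks. This is optimal for fixed $r$, but does not settle the case where $r$ grows. For control flows, Ruiz-Balet and Zuazua \cite{RZ} give a cell-by-cell construction with cost estimates. Cheng, Li, Lin and Shen \cite{CLLS} identify the least horizon for a diffeomorphism with a geodesic distance, and obtain finite horizons for sufficiently smooth targets when linear input and output maps may be chosen.

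Under Gaussian measures, networks that emulate Hermite expansions give rates for holomorphic maps \cite{SZ,MMSZ}. Adcock, Griebel and Maier \cite{AGM} determine Hermite approximation errors and sampling widths for weighted Sobolev balls, and Lanthaler \cite{Lan} proves exponential lower bounds on the number of bits needed to encode Lipschitz operators. These works do not address the joint cost in depth and horizon.

We borrow several ideas. Storing many digits in one weight goes back to \cite{BMM}, and is traded against network size in \cite{Yar,VYS}. We combine it with Kronecker substitution and a baby-step giant-step splitting in the spirit of \cite{PS}. Our flows compress cells as in \cite{LLS,RZ}, move digits by baker's maps as in \cite{Moore}, and undo intermediate computations as in \cite{Bennett}. Counting lattice points by maximum entropy follows \cite{BH}, and inequality \eqref{topsoe} is classical \cite{Topsoe}. Lower bounds through embedded hypercubes are also standard \cite{Donoho}.

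\subsection{Contributions}

Theorem~\ref{upper} gives explicit depths and horizons on the whole space. In particular a polynomial horizon always suffices, so $T$ does not suffer from the curse of dimensionality. Theorem~\ref{lower} shows that the entire trade-off is optimal up to polynomial factors, for every $r\ge2$, every accuracy and every regularity profile.

There are two main ingredients. Proposition~\ref{realize} evaluates suitable $N$-term Hermite expansions with about $N/M$ layers and horizon about $M$, for any $M\le\sqrt N$, inside the $r$ given coordinates. Lemma~\ref{flat} shows that any product law can be replaced by a law with almost the same marginals, all of whose atoms are nearly as small as the entropy permits.

\subsection{Notation and Assumptions}

Throughout, $r\ge2$, the measure $\nu$ is a centered Gaussian, and $q\in L^2_\nu$ has mean zero. The columns of $\Phi_r$ are orthonormal. The input basis is normalized so that $x=V_r^Tm$ has the standard Gaussian law $\gamma$ on $\R^r$. We write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$, $\|\cdot\|$ for Euclidean and spectral norms, and $\Ent$ for Shannon entropy with natural logarithms. The activation $\sigma$ is either ReLU, $t\mapsto t_+$, or softplus, which is used in the experiments of \cite{source}. The letter $C$ denotes absolute constants that may change from line to line.

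\section{Regularity of Reduced Basis Maps}

\subsection{Separating the truncation error}

The best ridge function for the given bases is $q_r(x)=\Phi_r^T\E[q\mid V_r^Tm=x]$. Let $\zeta_r=\|q-\Phi_r\circ q_r\circ V_r^T\|_{L^2_\nu}$. By orthogonality,
\begin{equation}\label{pyth}
\|q-\Phi_r\circ f\circ V_r^T\|_{L^2_\nu}^2=\zeta_r^2+\|q_r-f\|_\gamma^2 .
\end{equation}
Thus the error $2\zeta_r$ in \eqref{old} corresponds to approximating $q_r$ within $\epsilon=\sqrt3\,\zeta_r$.

A \emph{regularity profile} is a family $\lambda_{i,n}\in(0,\infty]$, for $1\le i\le r$ and $n\ge1$, with $\lambda_i:=\lambda_{i,1}<\infty$. Let $\mathcal F(\lambda)$ consist of the mean-zero $F\in L^2(\gamma;\R^r)$ such that
\[
\|\partial_i^nF\|_\gamma^2\le\lambda_{i,n}\qquad\text{for all }i,n .
\]
An infinite bound imposes no condition. The profile is \emph{first-order} if $\lambda_{i,n}=\infty$ for all $n\ge2$.

Both input bases used in \cite{source} come with a first-order profile, because conditional expectation does not increase these norms. For the active subspace (AS) basis \cite{Zahm}, one can take $\lambda_i$ to be the $i$th AS eigenvalue. For the Karhunen--Lo\`eve basis and an $L_q$-Lipschitz map, one can take $L_q^2$ times the $i$th covariance eigenvalue.

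\subsection{The entropy of a regularity profile}

Let $h_n$ be the orthonormal Hermite polynomials, $H_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$, and $(a)_n=a(a-1)\cdots(a-n+1)$. If $F=\sum_\alpha c_\alpha H_\alpha$, then
\begin{equation}\label{energy}
\|\partial_i^nF\|_\gamma^2=\sum_\alpha(\alpha_i)_n\|c_\alpha\|^2 .
\end{equation}
Let $\mathcal P_i(\epsilon)$ be the set of laws of random integers $a\ge0$ with $\E(a)_n\le\lambda_{i,n}/\epsilon^2$ for all $n$. Define
\[
S=S(\epsilon)=\sum_{i=1}^r\ \sup_{\pi_i\in\mathcal P_i(\epsilon)}\Ent(\pi_i),
\qquad
P=1+r+|\log\epsilon|+\epsilon^{-2}\sum_{i=1}^r\lambda_i .
\]
A \emph{polynomial factor} is a factor of at most $P^C$.

Among laws on the nonnegative integers with mean at most $y$, the geometric law of mean $y$ has the largest entropy, namely $g(y)=\log(1+y)+y\log(1+1/y)$. Hence
\begin{equation}\label{first}
S=\sum_{i=1}^rg(\lambda_i/\epsilon^2)\qquad\text{for first-order profiles.}
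\end{equation}
For every profile,
\begin{equation}\label{scale}
S\le P,\qquad S(t\epsilon)\ge t^{-2}S(\epsilon)\quad(t\ge1).
\end{equation}
The first bound follows from $g(y)\le1+\log(1+y)\le1+y$. For the second, mix each law with the point mass at $0$ and use concavity of entropy. From now on $D=\lceil64P^3\rceil$.

\begin{proposition}[Hermite Truncation Bound]\label{truncate}
There is a product law $\bpi$ on $\{0,\dots,D\}^r$ such that every $F=\sum_\alpha c_\alpha H_\alpha\in\mathcal F(\lambda)$ satisfies
\[
\Big\|F-\sum_{\bpi(\alpha)\ge e^{-S-2}}c_\alpha H_\alpha\Big\|_\gamma\le\Big(1-\frac3{8P}\Big)\epsilon .
\]
\end{proposition}

The proof is in \ref{app:truncate}.

\section{Depth and Horizon of Reduced Basis ResNets}

\subsection{ResNets and their horizons}

As in \cite{source}, a ResNet of depth $L$ and layer rank $k\le r$ is a composition of $L$ maps
\[
z\mapsto z+w_{1l}\,\sigma(w_{0l}z+b_l),\qquad w_{1l},w_{0l}^T\in\R^{r\times k},\quad b_l\in\R^k .
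\]
Rescaling time changes the horizon of a flow, so the controls must be normalized. We use
\begin{equation}\label{flow}
\dot z=w_1(t)\sigma(w_0(t)z+b(t)),\qquad \|w_1(t)\|\big(1+\|w_0(t)\|+\|b(t)\|\big)\le1 .
\end{equation}
These vector fields are $1$-Lipschitz, in agreement with the factor $e^T$ in \eqref{old}. Layer $l$ is an Euler step of length $\Delta t_l=\|w_{1l}\|(1+\|w_{0l}\|+\|b_l\|)$ for such a field. The \emph{horizon} of the ResNet is $T=\sum_l\Delta t_l$.

\subsection{Matching representation bounds}

\begin{theorem}[Representation Bound on the Whole Space]\label{upper}
Let $q_r\in\mathcal F(\lambda)$, $\epsilon>0$ and $1\le M\le e^{S/2}$. There is a ResNet $f$ on $\R^r$ of layer rank one with
\[
\|q-\Phi_r\circ f\circ V_r^T\|_{L^2_\nu}^2\le\zeta_r^2+\epsilon^2,
\qquad L\le P^C\frac{e^S}{M},\qquad T\le P^CM .
\]
For ReLU, $f$ is exactly the time-$2T$ map of a flow \eqref{flow} whose control is piecewise constant with at most $L$ pieces.
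\end{theorem}

\begin{theorem}[Optimality of the Trade-off]\label{lower}
For every profile $\lambda$ and every $\epsilon>0$ there is a polynomial map $F\in\mathcal F(\lambda)$ such that every ResNet $f$, of any layer rank, with $\|F-f\|_\gamma\le\epsilon$ satisfies
\[
(L+1)(T+1)\ge P^{-C}e^S .
\]
For ReLU it also satisfies $(L+1)^2\ge P^{-C}e^S$, whatever its horizon. The matrix $\E_\gamma[\nabla F^T\nabla F]$ is diagonal, so the coordinate directions form an AS basis for $F$.
\end{theorem}

The proofs are in \ref{app:upper} and \ref{app:lower}. To combine the two, let $L^*(T)$ be the least depth with which ReLU ResNets of horizon at most $T$ approximate every member of $\mathcal F(\lambda)$ within $\epsilon$. Then, with absolute constants $C_0$ and $C$,
\begin{equation}\label{law}
P^{-C}\frac{e^S}{\min\{T,e^{S/2}\}}\le L^*(T)+1\le P^{C}\frac{e^S}{\min\{T,e^{S/2}\}}
\qquad(T\ge P^{C_0}).
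\end{equation}
Although the bound \eqref{old} grows exponentially in $T$, the optimal depth falls like $1/T$ until it meets the horizon, and then stops falling. The layer rank affects only the polynomial factor. For softplus, \eqref{law} holds in the range $P^{C_0}\le T\le e^{S/2}$.

For our activations and $r\ge2$, the existence statement in \eqref{old} also follows for non-Gaussian $\nu$. If $\nu$ has a bounded density and $V_r$ has full rank, the image of $\nu|_K$ under $V_r^T$ is at most a multiple of $\gamma$. Smooth compactly supported maps are dense in its $L^2$ space. Theorem~\ref{upper} applies to them, with one more layer to restore the mean.

\section{Overview of the Construction}

Theorem~\ref{upper} follows from Proposition~\ref{truncate} and the next result. We call the coordinates of $z$ \emph{registers} and use two kinds of rank-one ReLU layers.
\begin{itemize}
\item A \emph{shear} adds $c(z_i-t)_+$ to a register $z_j$ with $j\ne i$, or adds a constant $c$. Its step length is $|c|(2+|t|)$ or $2|c|$, respectively.
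\item A \emph{hinge} multiplies $z_i-t$ by some $c\in[1/2,2]$ on one side of $t$, and fixes the other side. Its step length is $|c-1|(2+|t|)$.
\end{itemize}

\begin{proposition}[Realization of Hermite Expansions]\label{realize}
Let $\bpi$ be a product law on $\{0,\dots,D\}^r$ and $1\le M\le N\le e^{P+2}$. Let $F=\sum_{\bpi(\alpha)\ge1/N}c_\alpha H_\alpha$ with $c_\alpha\in\R^r$ and $\|F\|_\gamma^2\le P\epsilon^2$. Some composition $f$ of shears and hinges satisfies
\[
\|F-f\|_\gamma\le\frac{\epsilon}{4P},\qquad L\le P^C(M+N/M),\qquad T\le P^CM .
\]
\end{proposition}

The proof is in \ref{app:realize}. We outline it here, ignoring polynomial factors.

\subsection{Step 1: Splitting the expansion}

Cutting each multi-index at a suitable position turns $F$ into a double sum $\sum_{a\in A}\Psi_a\sum_{b\in B}c_{a,b}\Psi_b$, with $|A|\approx M$ and $|B|\approx N/M$. After a small perturbation, each $\Psi_a$ and $\Psi_b$ is an integer power of one fixed number. Products of univariate factors then become sums of exponents, which shears can form.

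\subsection{Step 2: Accumulating and reading}

All the inner sums are accumulated at once, in separate blocks of digits of one register. This takes $N/M$ layers. It takes almost no time, because the register is kept at a very small scale. The digits are then read one at a time to form the outer sum, which takes $M$ layers and time $M$.

\section{Examples}

\subsection{Algebraically decaying eigenvalues}

Consider the first-order profile $\lambda_i=i^{-\omega}$ with $\omega>1$. Take $\epsilon^2=3\sum_{i>r}\lambda_i$, which corresponds to the error $2\zeta_r$ when $\zeta_r^2$ equals the AS truncation bound $\sum_{i>r}\lambda_i$. In this example implied constants depend on $\omega$. We have $P=r^{O(1)}$ and
\[
n:=\epsilon^{-2/\omega}=\Big(\frac{\omega-1}3\Big)^{1/\omega}r^{1-1/\omega}+O(1).
\]
The function $t\mapsto g((n/t)^\omega)$ is decreasing, and its integrals over $(0,1)$ and $(r,\infty)$ are $O(\log r)$. So \eqref{first} gives $S=I_\omega n+O(\log r)$, where
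\[
I_\omega=\int_0^\infty g(t^{-\omega})\,dt=\int_0^\infty y^{-1/\omega}\log(1+1/y)\,dy=\frac{\pi\omega}{(\omega-1)\sin(\pi/\omega)} .
\]
By \eqref{law}, the least ReLU depth is $e^{I_\omega n/2}$ up to powers of $r$. This is subexponential in $r$, whereas the factor $\epsilon^{-r/2}$ in the fixed-dimension bounds is $\exp(\Theta(r\log r))$.

The Mat\'ern covariances in \cite{source} have eigenvalues of order $i^{-2}$. For $\omega=2$ the least depth is $e^{\pi\sqrt{r/3}}$, and at horizon $P^{C_0}$ it is $e^{2\pi\sqrt{r/3}}$, both up to powers of $r$.

\subsection{Higher smoothness}

Let $\epsilon\le1$, let $\lambda_{i,n}=1$ for $n\le s$, and impose no other bounds. The uniform law on the integers in $[0,\epsilon^{-2/s}]$ belongs to $\mathcal P_i(\epsilon)$. Conversely, $(a)_s\ge(a-s)_+^s$, so every law in $\mathcal P_i(\epsilon)$ has mean at most $s+\epsilon^{-2/s}$. Therefore
\[
0\le S-\frac{2r}s\log\frac1\epsilon\le r\big(1+\log(s+2)\big).
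\]
As $\epsilon\to0$ the least ReLU depth is $\epsilon^{-r/s+O(1)}$, where the $O(1)$ is independent of $r$ and $s$. For large $r/s$ this quantifies the benefit of smoothness anticipated in \cite{source}.

\section{Conclusion}

For Gaussian inputs, one entropy determines the trade-off between depth and horizon, up to polynomial factors. In the first-order case it is computed from the AS eigenvalues that are already used to choose the breadth.

We have not optimized the polynomial factors. They dominate when $e^S$ is itself a small power of $P$, and there the fixed-dimension or holomorphic results can be sharper. Our bounds are worst-case statements about representation. The networks with large $M$ need weights of high precision, and we make no claim that training finds them.

\appendix
\section{Analysis}

\subsection{Proof of Proposition \ref{truncate}}\label{app:truncate}

Put $\epsilon'=(1-1/(2P))\epsilon$. By \eqref{scale}, $S(\epsilon')\le(1-1/(2P))^{-2}S\le S+2$. The laws in $\mathcal P_i(\epsilon')$ supported on $\{0,\dots,D\}$ form a compact convex set. It contains a law of full support, so its entropy maximizer $\pi_i$ has full support. Differentiating the entropy at $\pi_i$ toward any other member $\mu_i$ gives
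\begin{equation}\label{topsoe}
\E_{\mu_i}[-\log\pi_i]\le\Ent(\pi_i).
\end{equation}

Let $\bpi=\bigotimes_i\pi_i$, and let $\Gamma$ be the set of $\alpha\in\{0,\dots,D\}^r$ with $\bpi(\alpha)<e^{-S-2}$. Suppose that $t=\sum_\Gamma\|c_\alpha\|^2\ge\epsilon'^2$. By \eqref{energy}, the law $\mu(\alpha)=\|c_\alpha\|^2/t$ on $\Gamma$ has its marginals in $\mathcal P_i(\epsilon')$. Summing \eqref{topsoe} gives $\E_\mu[-\log\bpi]\le S+2$, which contradicts the definition of $\Gamma$. Hence $t<\epsilon'^2$.

By \eqref{energy} again, the terms with some $\alpha_i>D$ have squared norm at most $\sum_i\lambda_i/D\le(\epsilon/(8P))^2$. The total error is at most $\epsilon'+\epsilon/(8P)$. \qed

\subsection{Proof of Proposition \ref{realize}}\label{app:realize}

\paragraph{Step functions}
Let $R\ge2$ be an integer, $J=2R^2+1$, and $t_j=-R+(j-1)/R$ for $1\le j\le J$. These points cut $\R$ into cells, numbered by $j(t)=\#\{j:t_j\le t\}$. For $n\le D$ let $\bar h_n$ be the cellwise Gaussian average of $h_n$.

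On each bounded cell the Gaussian density varies by a factor of at most $e$. Applying the Poincar\'e inequality there, and $|t|\ge R$ on the two unbounded cells, we get
\[
\|h_n-\bar h_n\|_\gamma^2\le CR^{-2}\big(\|h_n'\|_\gamma^2+\|th_n\|_\gamma^2\big)=CR^{-2}(3n+1).
\]
Every cell has measure at least $e^{-CR^2}$, so $|\bar h_n|\le e^{CR^2}$.

Put $\theta=1+1/R$. Every real $v$ with $|v|\le e^{CR^2}$ is within $C(1+|v|)/R$ of $(-\theta)^\ell$ for some integer $|\ell|\le CR^3$. Indeed, the parity of $\ell$ fixes the sign, and values of modulus below $1/R$ can first be replaced by $1/R$. Rounding $\bar h_n$ in this way gives a step function $\tilde h_n$ with $\|h_n-\tilde h_n\|_\gamma\le C\sqrt D/R$.

The linear map $(a_n)\mapsto\sum_{n\le D}a_n\tilde h_n$ therefore differs from the isometry $(a_n)\mapsto\sum_{n\le D}a_nh_n$ by at most $CD/R$ in operator norm. Taking tensor powers, $\tilde F=\sum_\alpha c_\alpha\prod_i\tilde h_{\alpha_i}(x_i)$ satisfies
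\begin{equation}\label{steperr}
\|F-\tilde F\|_\gamma\le\big((1+CD/R)^r-1\big)\sqrt P\,\epsilon\le\frac\epsilon{8P}
\end{equation}
for a suitable $R\le P^C$, which we now fix.

\paragraph{Splitting}
Let $A$ be the set of initial segments $(\alpha_1,\dots,\alpha_j)$, $0\le j\le r$, that have probability at least $1/M$ under $\bpi$. Then $1\le|A|\le(r+1)M$. Split each $\alpha$ with $\bpi(\alpha)\ge1/N$ into its longest initial segment $a\in A$ and the remainder $b$. If $a$ has length $j<r$, then $(\alpha_{j+2},\dots,\alpha_r)$ has probability greater than $M/N$. So the set $B$ of remainders has $|B|\le1+r(D+1)N/M$. For each output coordinate $o$,
\[
\tilde F_o=\sum_{a\in A}\Psi_a\sum_{b\in B}c_{a,b,o}\Psi_b,\qquad |c_{a,b,o}|\le\sqrt P\,\epsilon .
\]
Here $\Psi_a,\Psi_b$ are the products of the $\tilde h_{\alpha_i}(x_i)$ over the two segments, and pairs that do not arise have coefficient zero. We have $\Psi_a=(-\theta)^{\ell_a(x)}$, where $\ell_a$ is a sum of at most $r$ integer functions, each depending on one $j(x_i)$ and bounded by $CR^3$. The same holds for $\Psi_b$.

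Choose an integer $\kappa\le P^C$ such that $\Omega=2^\kappa$ exceeds $|A|$, $|B|$, $(J+1)^5$, $100P^2$, and all values of $|\Psi_a|$ and $|\Psi_b|$. Put
\[
p=11\kappa+3\le\Omega,\qquad\tau=2^{-2p},\qquad\delta=\Omega^{-20}.
\]

\paragraph{Integer arithmetic}
Define
\[
U_{a,o,b}=\Omega^6+\lfloor\Omega^4c_{a,b,o}\Psi_b/\epsilon\rfloor\in[0,2\Omega^6],
\qquad U_{a,o}=\sum_bU_{a,o,b}\le2\Omega^7 .
\]
Write $U_{a,o}=\sum_{i=0}^{p-1}2^i\beta_{a,o,i}$ in binary, and define
\begin{gather*}
W_{a,o,i}=\Omega^9+\big\lfloor\Psi_a\big(2^i\beta_{a,o,i}-|B|\Omega^6/p\big)\big\rfloor\in[0,2\Omega^9],\\
W_o=\sum_{a,i}W_{a,o,i}\le2\Omega^{11}<2^{p-1}.
\end{gather*}
Put $W_*=p|A|\Omega^9$. Adding up the rounding errors gives
\begin{equation}\label{round}
|W_o-W_*-\Omega^4\tilde F_o/\epsilon|\le\Omega|A||B|+p|A|\le2\Omega^3-1 .
\end{equation}

\paragraph{Three operations}
Each of the following is a composition of shears and hinges.
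\begin{enumerate}[label=(O\arabic*)]
\item \emph{Increasing maps.} Multiplying a register by $c>0$ costs $O(1+|\log c|)$ in depth and horizon, using hinges at $0$. More generally, let $u,Q\ge1$. Consider an increasing piecewise linear map with slopes in $[e^{-u},e^u]$ and $n\ge1$ knots, such that the knots and their images lie in $[-Q,Q]$. Applying it to a register costs $O(nuQ)$ in depth and horizon. To see this, translate the first knot to $0$, scale by the leftmost slope, and translate to the image of that knot. Then correct the slopes from left to right, with $O(u)$ hinges at the image of each knot.

\item \emph{Tables.} Suppose $z_i$ takes at most $n$ values, which lie in $[-Q,Q]$ with $Q\ge1$ and are at least $d$ apart, where $d\le1$. Let $|\psi|\le h$ on these values. By piecewise linear interpolation, $n$ shears add $\psi(z_i)$ to another register. Their coefficients are at most $4h/d$ in modulus, so their horizon is $O(nQh/d)$.

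\item \emph{Moving a digit.} A \emph{word} is a terminating binary fraction $0.\beta_1\beta_2\ldots$ with no run of $2p$ ones. Every word lies in $[0,1-\tau]$. Let
\[
\chi(t)=\tau^{-1}\big((t-1+\tau)_+-(t-1)_+\big).
\]
Suppose two registers hold words $y$ and $z$, and let $\beta$ be the first digit of $y$, so that $\beta=\chi(2y)$. The successive assignments
\[
y\leftarrow2y,\qquad z\leftarrow z+\chi(y),\qquad y\leftarrow y-\chi(z),\qquad z\leftarrow z/2
\]
remove $\beta$ from the front of $y$ and put it at the front of $z$. To add $\pm\chi$, scale the receiving register by $\tau$, apply two shears with coefficients $\pm1$, and scale back. The total depth and horizon are $O(p)$.
\end{enumerate}
A \emph{field} is the $p$-digit representation of a nonnegative integer below $2^{p-1}$. Every field contains a zero. Hence any concatenation of fields and reversed fields is a word, even if the front one is incomplete. We apply (O3) only to words of this form.

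\paragraph{The input map}
Assume for now that $r\ge5$. We first define a map $f_0$ whose input and output parts are not invertible, and repair this at the end.

Let $\varsigma$ be the continuous function that equals $j(t)$ outside the strips $(t_j-\delta,t_j)$ and is affine on each strip. Call $x$ \emph{good} if none of its coordinates lies in a strip. Apply $\varsigma$ to every register. Add $\sum_{i=1}^4(J+1)^i(z_{r-4+i})_+$ to $z_{r-4}$, and multiply the last four registers by $0$. Call those four registers $E,G,Y,Z$, with $Z=z_r$.

For good $x$, the first $r-4$ registers now hold integers in $[0,(J+1)^5)$, and each $j(x_i)$ is a function of one of them. By (O2), we can add $\pm2\tau\ell_a(x)$ or $\pm2\tau\ell_b(x)$ to $E$ with depth $P^C$ and horizon $P^C\tau$.

\paragraph{The main network}
We describe its action on good inputs. It has three stages.

\emph{Inner sums.} Fix an order of the pairs $(a,o)$. For each $b\in B$ do the following.
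\begin{enumerate}
\item Add $2\tau\ell_b$ to $E$.
\item Add to $Y$ the binary fraction with successive fields $U_{a,o,b}$, multiplied by $\tau^2$.
\item Subtract $2\tau\ell_b$ from $E$.
\end{enumerate}
The number in the second step depends only on $\ell_b$, so this step is a table in $E$ with $n,Q\le P^C$, $h=\tau^2$ and $d=\tau$. Each $b$ thus costs depth $P^C$ and horizon $P^C\tau$. Finally multiply $Y$ by $\tau^{-2}$. No carry crosses a field boundary, so $Y$ is now the word with fields $U_{a,o}$. Since $|B|\tau\le1$, this stage has depth at most $P^C(1+|B|)$ and horizon at most $P^C$.

\emph{Outer sums.} For each of the $pr|A|$ digits $\beta=\beta_{a,o,i}$ of $Y$, from the front, do the following.
\begin{enumerate}
\item Move the digit from $Y$ to $G$ by (O3).
\item Add $2\tau\ell_a+\tau\chi(2G)$ to $E$. The second summand takes two shears with bounded coefficients. Now $E=\tau(2\ell_a+\beta)$, which determines $W_{a,o,i}$.
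\item Add $\tau^22^{-po}W_{a,o,i}$ to $Z$ by a table in $E$.
\item Undo the second step.
\end{enumerate}
Finally multiply $Z$ by $\tau^{-2}$. Now $Z$ is the word with fields $W_1,\dots,W_r$, the register $G$ holds reversed fields, and $E=Y=0$. This stage has depth and horizon at most $P^C|A|$.

\emph{Distribution.} Multiply the first $r-4$ registers by $2^{-p}$, so that each holds one field. For $o=1,\dots,r-1$, move $p$ digits from $Z$ to a register other than $Z$ and $z_o$, and from there to $z_o$. The two reversals of order cancel, and the intermediate register is restored. The field $W_r$ stays in $Z=z_r$. At cost $P^C$ we have reached
\begin{equation}\label{state}
W_o\le2^pz_o<W_o+1\qquad(1\le o\le r).
\end{equation}

\paragraph{The cases $r=2,3,4$}
Here the input map packs all cell numbers into one integer $z_1=j<(J+1)^4$, and sets the other registers to zero. The integers $W_o$ are functions of $j$. Tables write $2^{-p}(W_o+j/\Omega)$ into $z_o$ for $o\ge2$. Distinct $j$ give values of $z_2$ at least $\tau$ apart. Multiply $z_1$ by $\tau^2$, add $\tau^2(2^{-p}W_1-j)$ by a table in $z_2$ with $h=d=\tau$, and scale back. This main network reaches \eqref{state} with depth and horizon at most $P^C$.

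\paragraph{The output map}
Clip each register to $[0,1]$, subtract $2^{-p}W_*\in[0,1]$, and multiply by $\epsilon\Omega^{-4}2^p=8\epsilon\Omega^7$. This completes $f_0$.

For good $x$, \eqref{round} and \eqref{state} show that every coordinate of $f_0-\tilde F$ has modulus at most $2\epsilon/\Omega$. For all $x$, the coordinates of $f_0$ are bounded by $8\epsilon\Omega^7$, and those of $\tilde F$ by $\epsilon\Omega^5$. The inputs that are not good have measure at most $rJ\delta\le\Omega^{-18}$. Hence
\begin{equation}\label{idealerr}
\|f_0-\tilde F\|_\gamma\le\sqrt r\,\epsilon\,(2\Omega^{-1}+9\Omega^{-2})\le\frac\epsilon{16P}.
\end{equation}

\paragraph{Restoring invertibility}
Let $0<\eta<1$. Add $\eta$ times the identity to $\varsigma$ and to the clipping function, and replace multiplication by $0$ with multiplication by $\eta$. Call the resulting map $f$.

The input map changes by at most $\eta P^C(1+\|x\|)$. The main network is unchanged and has horizon $T_0\le P^CM$. It is therefore $e^{T_0}$-Lipschitz, and it increases $1+\|z\|$ by a factor of at most $e^{T_0}$. It follows that
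\[
\|f(x)-f_0(x)\|\le\epsilon\eta\exp(P^CM)(1+\|x\|)\qquad(x\in\R^r).
\]
So $\|f-f_0\|_\gamma\le\epsilon/(16P)$ for some $\eta$ with $\log(1/\eta)\le P^CM$. By (O1) and $|\log\epsilon|\le P$, the new input and output maps are compositions of shears and hinges, with depth and horizon at most $P^CM$. Together with \eqref{steperr}, \eqref{idealerr} and the bounds on $|A|$ and $|B|$, this proves the proposition. \qed

\subsection{Proof of Theorem \ref{upper}}\label{app:upper}

Since $q_r$ has mean zero, \eqref{energy} gives $\|q_r\|_\gamma^2\le\sum_i\lambda_i\le P\epsilon^2$. Apply Proposition~\ref{truncate}, and then Proposition~\ref{realize} with $N=e^{S+2}$. This gives a ReLU ResNet with $\|q_r-f\|_\gamma\le(1-1/(8P))\epsilon$. Its depth and horizon are as claimed because $M\le e^S/M$. The error bound follows from \eqref{pyth}.

A shear is the time-one map of its own residual field. A hinge is the time-one map of its residual field with $c-1$ replaced by $\log c$, and $|\log c|\le2|c-1|$ on $[1/2,2]$. So layer $l$ is the time-$2\Delta t_l$ map of a field admissible in \eqref{flow}.

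For softplus, replace $w_1(w_0z+b)_+$ by $u^{-1}w_1\sigma(u(w_0z+b))$ with $u\ge1$. This does not increase the step length. Since $|\sigma(t)-t_+|\le1$ and the layers are Lipschitz, the resulting networks converge to $f$ uniformly on $\R^r$ as $u\to\infty$. For large $u$ the error is below $\epsilon$. \qed

\subsection{Laws with small atoms and bounded marginals}

\begin{lemma}\label{flat}
Let $\bpi=\bigotimes_i\pi_i$ be a product law on $\{0,\dots,D\}^r$. There is a law $\mu$ whose marginals satisfy $\mu_i\le(1+1/P)\pi_i$ pointwise and whose atoms are at most $P^Ce^{-\Ent(\bpi)}$.
\end{lemma}

\begin{proof}
We work on the support of $\bpi$. We first show that if $u(\alpha)=\sum_iu_i(\alpha_i)$ with all $u_i\ge0$, then the set $\Sigma=\{u\le(1+1/P)\E_{\bpi}u\}$ satisfies
\begin{equation}\label{count}
|\Sigma|\ge P^{-C}e^{\Ent(\bpi)} .
\end{equation}

Define a product law $\bpi'\propto e^{-\vartheta u}$ as follows. If the uniform mean of $u$ is at most $\E_{\bpi}u$, take $\vartheta=0$. Otherwise $\min u<\E_{\bpi}u$, and we choose $\vartheta>0$ with $\E_{\bpi'}u=\E_{\bpi}u$. In both cases $S':=\Ent(\bpi')\ge\Ent(\bpi)$ by Gibbs' inequality.

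Put $X_i=-\log\pi_i'(\alpha_i)\ge0$ and $X=\sum_iX_i$. Then $X-S'=\vartheta(u-\E_{\bpi'}u)$, so $X\ge S'$ outside $\Sigma$. Under $\bpi'$ we have $\Pr[X_i>t]\le(D+1)e^{-t}$, and hence $\operatorname{Var}X\le2r(D+1)$. The inequalities of Markov and Cantelli give
\[
\bpi'(\Sigma)\ge\frac1{P+1},\qquad\bpi'(X>S'-1)\ge\frac1{1+2r(D+1)} .
\]
Let $\xi$ be the product of these two lower bounds, and put $t=\log(4r(D+1)/\xi)\ge1$. Draw $\alpha,\alpha'$ independently from $\bpi'$. With probability at least $\xi/2$ we have $\alpha\in\Sigma$ and $X(\alpha')>S'-1$, and all $2r$ values of the $X_i$ are at most $t$.

On this event, change $\alpha$ into $\alpha'$ one coordinate at a time, in a fixed order. Each step changes $X$ by at most $t$. The last vector that lies in $\Sigma$ is either $\alpha'$ or is followed by a vector with $X\ge S'$. In both cases it has $X\ge S'-t$. Unconditionally, each of the $r+1$ vectors has law $\bpi'$, so
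\[
\bpi'\big(\Sigma\cap\{X\ge S'-t\}\big)\ge\frac\xi{2(r+1)} .
\]
Every point of this set has mass at most $e^{t-S'}$. Since $1/\xi$ and $e^t$ are at most $P^C$, \eqref{count} follows.

Let $N$ be the ceiling of the right side of \eqref{count}. The laws with atoms at most $1/N$ form a nonempty compact convex set. Suppose none of them meets the marginal bounds. Separation then gives $u_i\ge0$ such that $\E_\mu u>(1+1/P)\E_{\bpi}u$ for all of them. The uniform law on the corresponding $\Sigma$ contradicts this.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{app:lower}

We use three published results.
\begin{enumerate}[label=(\roman*)]
\item If membership in a family of sets with $n$ real parameters is decided by $t$ arithmetic operations and comparisons, then the family has VC dimension $O(nt)$ \cite{GJ}.
\item A class of functions with values in $[-\Upsilon,\Upsilon]$ and pseudo-dimension at most $d$, where $d\ge1$, has a $\xi$-net of logarithmic size at most $Cd\log(C\Upsilon/\xi)$ in $L^2$ of any probability measure, for $0<\xi\le\Upsilon$ \cite{Haussler}.
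\item A real polynomial $Q$ of degree at most $n$ satisfies $\|Q\|_{L^4(\gamma)}\le3^{n/2}\|Q\|_\gamma$ \cite[Chapter~5]{Janson}.
\end{enumerate}

\paragraph{Covering the networks}
Let $1\le\Lambda\le e^P$. Let $\mathcal R$ consist of the ResNets with $(L+1)(T+1)\le\Lambda$, together with the ReLU ResNets with $(L+1)^2\le\Lambda$. Write $[f]$ for $f$ clipped coordinatewise to $[-\Upsilon,\Upsilon]$, where $\Upsilon=32P\,3^{rD}\epsilon$. We claim that $\{[f]:f\in\mathcal R\}$ has an $\epsilon/(8P)$-net $\mathcal N$ in $L^2(\gamma)$ with
\begin{equation}\label{net}
\log|\mathcal N|\le P^C\Lambda .
\end{equation}
Padding with zeros, we may take the layer rank to be $r$. It suffices to treat each of the at most $\Lambda$ values of $L$ separately, and $L=0$ is trivial.

In the second family, each output coordinate is computed from $O(r^2L)$ parameters in $O(r^2L)$ operations. By (i) its pseudo-dimension is $O(r^4\Lambda)$, also after clipping. Apply (ii) to each coordinate with $\xi=\epsilon/(8P\sqrt r)$.

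In the first family, $T\le T_1:=\Lambda/(L+1)$ and $T_1\ge1$. Measure a residual branch $\phi(z)=w_1\sigma(w_0z+b)$ in the norm $\sup_z\|\phi(z)\|/(\sqrt r+\|z\|)$. Both this norm and the Lipschitz constant of $\phi$ are at most its step length. Let
\[
\eta=\min\{1,\epsilon\}\,e^{-T_1}/(300P^2\Lambda).
\]
If $\|w_1\|\ge\eta$, all parameters of the branch are bounded by $T_1/\eta$. If $\|w_1\|<\eta$, replacing $\sigma$ by ReLU changes the branch by at most $\eta$, and by homogeneity the ReLU branch can be written with parameters bounded by $T_1$. Discretizing these two parameter boxes gives a $2\eta$-net of branches, of logarithmic size at most
\[
Cr^2\log(2rT_1/\eta)\le Cr^2(T_1+P).
\]

Replace every branch by an element of this net. The old states $z^l$ and the new states $\tilde z^l$ satisfy
\begin{align*}
\sqrt r+\|\tilde z^{l+1}\|&\le(1+\Delta t_l+2\eta)(\sqrt r+\|\tilde z^l\|),\\
\|z^{l+1}-\tilde z^{l+1}\|&\le(1+\Delta t_l)\|z^l-\tilde z^l\|+2\eta(\sqrt r+\|\tilde z^l\|).
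\end{align*}
So the outputs differ by at most $2L\eta\,e^{T+2L\eta}(\sqrt r+\|x\|)$, whose $L^2(\gamma)$ norm is at most $\epsilon/(8P)$. Clipping does not increase distances. The logarithm of the number of new networks is at most $Cr^2L(T_1+P)\le P^C\Lambda$, which proves \eqref{net}.

\paragraph{A family of hard maps}
Take $\Lambda=P^{-C_1}e^S$, where $C_1$ is a sufficiently large absolute constant. If $\Lambda<1$, the theorem holds with $F=0$. So assume $\Lambda\ge1$.

By \eqref{scale} there are laws $\pi_i\in\mathcal P_i((1+1/P)^{3/2}\epsilon)$ of total entropy at least $S-4$. Move their mass above $D$ to $0$, which preserves the moment bounds. To bound the loss of entropy, let $a$ have the original law $\pi_i$ and put $v=\Pr[a>D]\le1/(64P^2)$. Since $a=a\mathbf 1_{a\le D}+a\mathbf 1_{a>D}$, the loss is at most the entropy of $a\mathbf 1_{a>D}$. This is zero if $v=0$, and otherwise at most
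\[
v\big(1+\log(1/v)\big)+v\,g(P/v)\le2Pv+4\sqrt v\le1/P .
\]
The total entropy is therefore still at least $S-5$.

Put $\rho=(1+1/P)\epsilon$. Lemma~\ref{flat} gives a law $\mu$ on $\{0,\dots,D\}^r$ with
\[
\rho^2\,\E_\mu(\alpha_i)_n\le\lambda_{i,n},\qquad\mu_*:=\max_\alpha\mu(\alpha)\le P^Ce^{-S}.
\]
As $\Lambda\ge1$ and $C_1$ is large, $\mu_*\le1/(4P)$. Let $\mathbf e_o$ be the coordinate vectors and $o(\alpha)=1+(\sum_ii\alpha_i\bmod r)$. For independent uniform signs $s_\alpha$ define
\[
F_s=\rho\sum_{\alpha\ne0}s_\alpha\sqrt{\mu(\alpha)}\,H_\alpha\,\mathbf e_{o(\alpha)} .
\]
By \eqref{energy}, $F_s\in\mathcal F(\lambda)$. For $i\ne j$ we have $o(\alpha+\mathbf e_i)\ne o(\alpha+\mathbf e_j)$, so $\partial_iF_s$ and $\partial_jF_s$ are orthogonal. This is the diagonality claimed in the theorem. Moreover,
\[
\|F_s\|_\gamma\ge\rho(1-\mu_*)\ge\Big(1+\frac1{2P}\Big)\epsilon .
\]
Clipping changes a real number $t$ by at most $t^2/\Upsilon$, and $F_s$ has degree at most $rD$. So (iii) gives $\|F_s-[F_s]\|_\gamma\le3^{rD}\rho^2/\Upsilon\le\epsilon/(8P)$.

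\paragraph{Counting}
Suppose $\|F_s-f\|_\gamma\le\epsilon$ for some $f\in\mathcal R$. Then $\|[F_s]-[f]\|_\gamma\le\epsilon$, so some $\varphi\in\mathcal N$ satisfies $\|F_s-\varphi\|_\gamma\le(1+1/(4P))\epsilon$. This $\varphi$ is nonzero. Projecting $F_s$ onto its span gives
\[
\big\langle F_s,\varphi/\|\varphi\|_\gamma\big\rangle^2\ge\|F_s\|_\gamma^2-\|F_s-\varphi\|_\gamma^2\ge\frac{\epsilon^2}{2P}.
\]
For fixed $\varphi$, the inner product is a linear combination of the signs. By Bessel's inequality, its squared coefficients sum to at most $\rho^2\mu_*\le4\epsilon^2\mu_*$. By Hoeffding's inequality and \eqref{net}, the probability that some $f\in\mathcal R$ is within $\epsilon$ of $F_s$ is at most
\[
2\exp\Big(P^C\Lambda-\frac1{16P\mu_*}\Big).
\]
This is less than one when $C_1$ is large enough. Hence some $F_s$ is not approximated within $\epsilon$ by any member of $\mathcal R$, which proves both lower bounds. \qed

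\end{document}
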